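\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Abel inversion from samples]
{Almost everywhere convergence of the fast inversion of Abel's transform from samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{45E10, 65R32, 42A20, 42C10}
\keywords{Abel inversion, Legendre polynomials, Aliasing, Carleson--Hunt theorem,
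Lorentz spaces}

\begin{abstract}
The Legendre coefficients of a function can be obtained from its Abel transform by one
Fourier transform, which in practice becomes an FFT of $M$ samples at Chebyshev points.
We ask when the resulting reconstruction, with $N\le M$ terms, converges pointwise.
We prove that, with exact samples, it converges almost everywhere as $N\to\infty$ for every
function in the Lorentz space $L^{2,1}(0,1)$, and hence for every function in $L^p$ with
$p>2$. Neither smoothness nor oversampling is required. The class is optimal: every
rearrangement-invariant Banach function space not contained in $L^{2,1}$, for instance
$L^2$, contains a function with continuous Abel transform whose reconstructions with $N=M$
diverge everywhere. The proof rests on a Carleson--Hunt inequality for thin periodic combs
which has no logarithmic loss in the width of the teeth.
\end{abstract}

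\maketitle

\section{Introduction}

This paper concerns the recovery of a function $f$ from finitely many values of its Abel
transform
\begin{equation}\label{abel}
g(x)=(Af)(x)\doteq\int_0^x\frac{f(y)}{\sqrt{x-y}}\,\rmd y\qquad(0\le x\le1).
\end{equation}
Equation \eqref{abel} arises whenever a radial profile is measured through integrals along
lines, as in plasma diagnostics and radio occultation. Solving it amounts to taking a
derivative of order $1/2$, so the problem is ill-posed \cite{GV}.

Many numerical methods look for a polynomial approximation to $f$, either by orthogonal
expansion \cite{AK,ML} or by interpolation of the data \cite{FF,SH}. De Micheli \cite{DM}
showed that the Legendre coefficients of $f$ are, up to normalization, Fourier coefficients
of $g(\sin^2(t/2))$, and proposed to compute them by one Fast Fourier Transform. His error
estimates are in the $L^2$-norm, assume Sobolev smoothness of $g$, and refer to the Fourier
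integrals. The FFT sees only samples, and so returns aliased coefficients. Nevertheless, in
the last experiment of \cite{DM} a discontinuous $f$ is recovered well away from its jumps.
This suggests a question which we have not found in the literature: \emph{does the
algorithm, as it is run on samples, converge almost everywhere when $f$ has no smoothness?}

Two classical results point to opposite answers. With exact coefficients the output is a
partial sum of the Legendre series, which converges almost everywhere for $f\in L^2$
\cite{P2}, as a consequence of the theorem of Carleson and Hunt \cite{Ca,Hu}. With as many
terms as samples, however, the algorithm is an interpolation process. Interpolation of a
continuous function can diverge everywhere for Chebyshev nodes \cite{Gr,Ma}, and almost
everywhere for any system of nodes \cite{EV}.

The available maximal inequalities, applied directly, fall just short of an answer. Given
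$M$ samples, the part of the data with frequencies of order $JM$ is folded onto the computed
band in about $J$ pieces, and the smoothing effect of $A$ gives it a factor $J^{-1/2}$.
Applying the Carleson--Hunt theorem to each piece costs a factor $J$. The $r$-variation
theorem of Oberlin, Seeger, Tao, Thiele and Wright \cite{OSTTW} lowers the cost to
$J^{1-1/r}$, but it holds only for $r>2$. The resulting series therefore diverges even when
$f$ is continuous.

In this paper we show that the cost in $L^p$ is at most $C_pJ^{1/p}$ for all $1<p<\infty$,
and we answer the question within rearrangement-invariant spaces. Section~\ref{s2} describes
the sampled algorithm, and Section~\ref{s3} proves the $J^{1/p}$ bound. In Section~\ref{s4}
we deduce a maximal inequality for the sampling error (Theorem~\ref{main}) and almost
everywhere convergence for every $f$ in the Lorentz space $L^{2,1}$ (Theorem~\ref{conv}).
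Any truncation index not exceeding the number of samples is allowed, provided it tends to
infinity. In Section~\ref{s5} we show that $L^{2,1}$ cannot be replaced by any larger
rearrangement-invariant Banach function space, even if $g$ is assumed continuous
(Theorem~\ref{div}).

The general scheme of Section~\ref{s3} is that of Carleson and Hunt: select a few
frequencies on each interval, and control each of them by an exponential estimate. Fragkos
and Krause have recently given a short real-variable proof of this kind \cite{FK1}, and have
combined the method with inverse theorems to treat polynomial phases \cite{FK2}. We also use
Petermichl's averaging of dyadic shifts \cite{Pe}, Stein's argument for power weights
\cite{St}, and Bourgain's summation argument \cite{Bo}. The new step is to select whole
sampling combs instead of their individual harmonics. This removes a factor $\log J$, which
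would put the endpoint $L^{2,1}$ out of reach.

\section{Inversion of the Abel transform from samples}\label{s2}

Let $E\doteq(0,1)$ and $\Omega\doteq(-\pi,\pi)$, and let $\cM$ be the uncentered
Hardy--Littlewood maximal operator on $\R$. Constants $C,c>0$ depend at most on the
exponents of the spaces involved. With $f^*$ the decreasing rearrangement of $|f|$, the
space $L^{2,1}(E)$ is defined by
\[
\|f\|_{2,1}\doteq\int_0^1f^*(s)\,s^{-1/2}\,\rmd s<\infty .
\]
It is contained in $L^2$, it contains $L^p$ for every $p>2$, and polynomials are dense in
it. The Hardy--Littlewood rearrangement inequality gives $\|Af\|_\infty\le\|f\|_{2,1}$.
Hence $g=Af$ is continuous and $g(0)=0$ for $f\in L^{2,1}$. We write $L^{p,\infty}$ for weak
$L^p$, which is normable for $p>1$. See \cite{BS} for these spaces and for interpolation of
restricted weak type estimates.

Put $x=\sin^2(t/2)$ with $0\le t\le\pi$, so that $\rmd x=\frac12\sin t\,\rmd t$. Functions
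of $x$ will also be regarded as functions of $t$. Let $G(t)\doteq g(\sin^2(t/2))$ and
$\nu\doteq n+\frac12$. In real form, \cite[Theorem 1]{DM} states that the Legendre expansion
of $f\in L^2(E)$ is
\begin{equation}\label{dm}
f=\sum_{n\ge0}a_nP_n(\cos t),\qquad a_n=\frac{2\nu}{\pi}\int_0^\pi G(t)\sin\nu t\,\rmd t .
\end{equation}
In particular $A[P_n(\cos t)]=\nu^{-1}\sin\nu t$. An FFT of length $2M$ uses the nodes
$t_j=j\pi/M$, $x_j=\sin^2(t_j/2)$, and replaces $a_n$ by
\[
a_{n,M}\doteq\frac{2\nu}{M}\Big(\sum_{j=1}^{M-1}g(x_j)\sin\nu t_j
+\frac12\,g(1)\sin\nu\pi\Big).
\]
For $1\le N\le M$, the ideal and the computed reconstructions are
\begin{equation}\label{rec}
f_N\doteq\sum_{n<N}a_nP_n(\cos t),\qquad f_{N,M}\doteq\sum_{n<N}a_{n,M}P_n(\cos t).
\end{equation}

Extend $G$ to $\R$ so that it is odd and \emph{antiperiodic}, that is, $G(t+2\pi)=-G(t)$.
An antiperiodic function $u$ has a Fourier series with frequencies $\nu\in\Z+\frac12$, and
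its partial sums are
\begin{equation}\label{dir}
S_Nu(t)\doteq\sum_{|\nu|<N}\hat u(\nu)e^{\rmi\nu t}
=\frac1{2\pi}\int_{t-\pi}^{t+\pi}\frac{\sin N(t-y)}{\sin\frac{t-y}2}\,u(y)\,\rmd y .
\end{equation}
Let $I_Mu$ be the interpolant of $u$ at the points $t_j$ with frequencies $|\nu|<M$. Its
coefficients are $\frac1{2M}\sum_{j=1}^{2M}u(t_j)e^{-\rmi\nu t_j}$. When $u$ has finite
spectrum, they equal $\sum_{m\in\Z}\hat u(\nu-2mM)$. From \eqref{dm} and \eqref{rec} we get
\begin{equation}\label{coll}
Af_N=S_NG,\qquad Af_{N,M}=S_NI_MG .
\end{equation}
Thus $f_{M,M}$ is the polynomial collocation solution of \eqref{abel}. The next lemma
transfers pointwise bounds from the data to the solution.

\begin{lemma}\label{bern}
If $q$ is a polynomial of degree less than $N$ and $Q(t)=\sum_{n<N}b_n\sin\nu t$ is its Abel
transform, then
\[
|q(x)|\le C\,(N/\sin t)^{1/2}\,\cM Q(t)\qquad(0<t<\pi).
\]
\end{lemma}

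\begin{proof}
Let $k(y)=(\cos y-\cos t)^{-1/2}$. Mehler's formula
$P_n(\cos t)=\frac{\sqrt2}{\pi}\int_0^tk(y)\cos\nu y\,\rmd y$ (see \cite{Sz}) gives
$q(x)=\frac{\sqrt2}\pi\int_0^tQ'(y)k(y)\,\rmd y$. By concavity of the sine,
$\cos y-\cos t\ge c(\sin t+\sin y)(t-y)$ for $0<y<t$. Hence
\[
k(y)\le C(\sin t)^{-1/2}(t-y)^{-1/2},\qquad 0\le k'(y)\le C(\sin t)^{-1/2}(t-y)^{-3/2}.
\]
Since $Q=Q*N\phi(N\cdot)$ for a fixed Schwartz function $\phi$, we have
$|Q(y)|+|Q'(y)|/N\le C\cM Q(t)$ for $|y-t|\le1/N$. This bounds the integral over
$y>t-1/N$. On the remaining interval, if there is one, integrate by parts and use $Q(0)=0$
and $\int_0^{t-1/N}|Q(y)|(t-y)^{-3/2}\rmd y\le CN^{1/2}\cM Q(t)$.
\end{proof}

\section{Maximal estimates for periodic combs}\label{s3}

In this section $x$ denotes a point of $\R$. We write $e(v)=e^{2\pi\rmi v}$ and
$e_\xi(y)=e(\xi y)$. The distance from $v$ to $\Z$ is $\|v\|$, and the mean of $u$ over $I$
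is $\av u_I$. Fix an integer $J\ge1$ and a trigonometric polynomial
\begin{equation}\label{psi}
\psi(v)=\sum_{|m|\le J}c_me(mv),\qquad|\psi(v)|\le J(1+J\|v\|)^{-2}.
\end{equation}
Then $\int_0^1|\psi|\le2$ and $|c_m|\le2$, and Bernstein's inequality gives
$\int_0^1|\psi'|\le4\pi J$. No constant below depends on $J$ or $\psi$.

A \emph{comb} is a triple $(\lambda,\mu,\theta)\in\R^3$, which we identify with the function
\[
w(y)=e(\mu y)\,\psi(\varphi(y)),\qquad\varphi(y)=\lambda y+\theta .
\]
We call $\varphi$ its phase. Let $\cW_0$ be the set of combs with $1\le\lambda\le2$ and
$|\mu|\le2$, and $\cW$ the set with $\frac12\le\lambda\le4$ and $|\mu|\le4$. For $w\in\cW$
and $|I|\ge2$ we have $\av{|w|}_I\le4$ and $\av{|w|^2}_I\le4J$. Given $x\in I$, the distance
between two combs, or between two exponentials, is
\begin{align*}
d_I(w,w_1)&\doteq|I|\big(J|\lambda-\lambda_1|+|\mu-\mu_1|\big)
+J\|\varphi(x)-\varphi_1(x)\|,\\
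d_I(e_\xi,e_{\xi_1})&\doteq|I|\,|\xi-\xi_1| .
\end{align*}

\subsection{Correlation of two combs}

The combs that correlate with a given one form a small number of clusters, and this number
does not grow with $J$. The counting step in the proof is the classical lemma of Vinogradov
(cf.\ \cite[Section 3]{GT}).

\begin{lemma}\label{corr}
There is an absolute integer $C_1\ge1$ with the following property. Let
$0<\delta\le\frac12$, $J\ge\delta^{-C_1}$ and $w_1\in\cW$. Then there is a set of at most
$\delta^{-C_1}$ combs, called the \emph{relatives} of $w_1$, such that
\[
w\in\cW,\qquad|I|\ge\delta^{-C_1},\qquad|\av{w\overline{w_1}}_I|\ge\delta J,\qquad x\in I
\]
together imply $d_I(w,w^*)\le\delta^{-C_1}$ for some relative $w^*$.
\end{lemma}

\begin{proof}
Put $\ell=|I|$ and $\omega=C_2/(\delta J)$, with $C_2$ a large constant. Define $y_k$ by
$\varphi(y_k)=k$. The cells $\{|\varphi-k|\le\frac12\}$ that meet $I$ correspond to $L$
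consecutive integers $k$, where $\ell/2\le L\le5\ell$. Call $k$ \emph{good} if
$\|\varphi_1(y_k)\|\le\omega$. Every cell contributes at most $CJ$ to $\int_I|ww_1|$. If $k$
is not good, its cell contributes at most $C/(J\omega^2)$: apply \eqref{psi} to $w_1$ where
$|y-y_k|\le\omega/8$, and to $w$ elsewhere. So at least $c\delta\ell$ integers are good.

Two good integers differ by some $b$ with $1\le b\le C/\delta$. Therefore
\[
b\lambda_1/\lambda=a+\tau,\qquad a\in\Z,\quad1\le a\le C/\delta,\quad|\tau|\le2\omega .
\]
All good $k$ satisfy $\|k\tau+b\varphi_1(y_0)\|\le b\omega$. If $\tau\ne0$, counting the
solutions of this inequality gives
\[
c\delta\ell\le(L|\tau|+2)\Big(\frac{2b\omega}{|\tau|}+1\Big)
\le4b\omega L+\frac{8b\omega}{|\tau|}.
\]
For large $C_1$ we have $4b\omega L\le c\delta\ell/2$. Thus, in all cases,
\begin{equation}\label{tau}
|\tau|\le C\delta^{-3}/(J\ell).
\end{equation}
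The function $b\varphi_1-a\varphi$ has slope $\lambda\tau$, and at a good $y_k$ it is within
$b\omega$ of an integer. Hence, for some integer $i$ with $0\le i<a$,
\begin{equation}\label{ph}
\|\varphi(x)-(b\varphi_1(x)+i)/a\|\le C\delta^{-3}/J .
\end{equation}

It remains to locate $\mu$. Let $H=\psi(\varphi)\overline{\psi(\varphi_1)}$ and
$P=a/\lambda_1$. Translation by $P$ changes $\varphi_1$ by $a$ and $\varphi$ by
$b-\tau\lambda/\lambda_1$. So
\[
\int_I|H(y+P)-H(y)|\,\rmd y\le CJ^2|\tau|\ell\le C\delta^{-3}J.
\]
The integral of $|H|$ over an interval of length $P$ is at most $CJ/\delta$. Translating the
variable by $P$ in $Y=\int_Ie((\mu-\mu_1)y)H(y)\,\rmd y$, we obtain
$|Y|\,|1-e((\mu-\mu_1)P)|\le C\delta^{-3}J$. As $|Y|\ge\delta J\ell$, there is an integer
$m$ with $|m|\le C/\delta$ and
\begin{equation}\label{mu}
|\mu-\mu_1-m\lambda_1/a|\le C\delta^{-4}/\ell .
\end{equation}
Take as relatives all the combs $(b\lambda_1/a,\ \mu_1+m\lambda_1/a,\ (b\theta_1+i)/a)$ with
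$a,b,i,m$ in the above ranges. There are $O(\delta^{-4})$ of them, and
\eqref{tau}--\eqref{mu} complete the proof.
\end{proof}

\subsection{The dyadic model}

Let $\cD$ consist of finitely many consecutive generations of a translated and dilated
dyadic grid, with all lengths at least $2$. Let $h_I$ be $1$ on the left half of $I$, $-1$
on the right half, and $0$ elsewhere. If $I\in\cD$ has its parent $\hat I$ in $\cD$, set
\[
\Delta_Iu\doteq(\av u_I-\av u_{\hat I})\,h_I .
\]
A \emph{chain at $x$} is a set $\cK$ of such intervals which contain $x$ and belong to
consecutive generations. Its largest and smallest members are $\cK^+$ and $\cK^-$. Put
\[
\Delta_\cK\doteq\sum_{I\in\cK}\Delta_I,\qquad
Tu(x)\doteq\sup\{|\Delta_\cK(uw)(x)|:\ w\in\cW_0,\ \cK\text{ a chain at }x\}.
\]
Throughout this subsection $u\in L^2(\R)$ and $|u|\le1$. In particular $Tu$ is finite.

\begin{lemma}\label{jn}
Let $v$ be bounded, $I^*\in\cD$, $s>0$ and $\tau\ge1$. Outside a set of points $x$ of
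measure at most $Ce^{-\tau}|I^*|$, we have $|\Delta_\cK v(x)|\le Cs\tau$ for every chain
$\cK$ at $x$ such that $\cK^+\subseteq I^*$ and $|\av v_I|\le s$ for all $I\in\cD$
containing $\cK^-$.
\end{lemma}

\begin{proof}
Let $\cT$ be the set of $I\in\cD$, $I\subseteq I^*$, such that the mean of $v$ has modulus
at most $s$ on $I$ and on all its ancestors in $\cD$. Put $\alpha_I=\av v_I-\av v_{\hat I}$,
with $\alpha_I=0$ in the top generation. Starting from $Q\in\cT$, bisect an interval
whenever one of its halves is in $\cT$. On the final intervals the means of $v$ have modulus
at most $3s$. Orthogonality of martingale differences, together with $|\alpha_Q|\le2s$,
gives
\[
\sum_{I\in\cT,\ I\subseteq Q}|\alpha_I|^2|I|\le13s^2|Q| .
\]
So $b=\sum_{I\in\cT}\alpha_Ih_I$ has mean zero on $I^*$ and dyadic BMO norm at most $4s$.
Each sum in the statement is a difference of two dyadic means of $b$. The John--Nirenberg
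inequality and Doob's maximal inequality give the result.
\end{proof}

A \emph{list} $\cL$ is a finite family of pairs $(I^*,w^*)$, with repetitions allowed, where
$I^*\in\cD$ and the $w^*$ are either all combs or all exponentials. Its weight is
$\|\cL\|\doteq\sum|I^*|$.

\begin{lemma}\label{greedy}
Let $\cV=\cW$ and $B=4J$, or let $\cV=\{e_\xi:\xi\in\R\}$ and $B=1$. For $0<\sigma<1$ there
is a list $\cL$ of members of $\cV$ with $\|\cL\|\le B\sigma^{-2}\|u\|_2^2$ such that, for
$x$ outside a set of measure at most $B\sigma\|u\|_2^2$:
\begin{itemize}
\item[(i)] at most $\sigma^{-3}$ entries satisfy $x\in I^*$;
\item[(ii)] if $x\in I\in\cD$, $v\in\cV$ and $|\av{uv}_I|>2\sigma$, then
$|\av{v\overline{w^*}}_I|>\sigma^3B$ for some entry with $I^*\supseteq I$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $r=u$ and process the generations from the top down. On an interval $I$, as long
as some $w\in\cV$ has $|\av{rw}_I|>\sigma$, record $(I,w)$ and subtract
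$\zeta\sigma B^{-1}\overline w\,1_I$ from $r$, where $\zeta=\av{rw}_I/|\av{rw}_I|$. Each
step lowers $\|r\|_2^2$ by at least $\sigma^2|I|/B$. So the process stops, and the weight
bound holds. Chebyshev's inequality gives (i). The stopping condition on $I$ yields
\[
|\av{uv}_I|\le\sigma+\frac\sigma B\sum_{I^*\supseteq I}|\av{v\overline{w^*}}_I|
\qquad(v\in\cV),
\]
and (ii) follows from (i).
\end{proof}

Fix $x$. We say that $w$ is \emph{$R$-captured by $\cL$ at $I\ni x$} if $|I|\le R$, or if
$d_I(w,w^*)\le R$ for some entry with $I^*\supseteq I$. Capture at $I$ implies capture at
all smaller intervals of $\cD$ containing $x$.

\begin{lemma}\label{level}
Let $\cL$ be a list of combs, $R\ge2$ and $s\ge1/R$. The following holds for $x$ outside a
set of measure at most $C\|\cL\|/R$. Let $\cK$ be a chain at $x$, let $w\in\cW_0$ be
$R$-captured by $\cL$ at $\cK^+$, and suppose that, for combs $v$,
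\begin{equation}\label{small}
|\av{uv}_I|\le s\quad\text{whenever }d_{\cK^-}(v,w)\le1\text{ and }\cK^-\subseteq I\in\cD .
\end{equation}
Then
\[
|\Delta_\cK(uw)(x)|\le Cs\log R+R^{-1}Tu(x).
\]
The same holds for exponentials in place of combs, without the last term.
\end{lemma}

\begin{proof}
For each entry $(I^*,w^*)$, consider the combs $v$ obtained by adding $i/(8JR)$ to
$\theta^*$, where $i\in\Z$ and $|i|\le8R^2+1$. Remove the sets given by Lemma~\ref{jn} for
all these $uv$, with $\tau=3\log R$. Their total measure is at most $C\|\cL\|/R$.

By \eqref{small}, each member of $\cK$ contributes at most $2s$. If $|\cK^+|\le R$, there
are at most $\log_2R$ members and we are done. Otherwise let $(I^*,w^*)$ be a capturing
entry. At a cost $Cs\log R$, discard the members with $|I|>|\cK^+|/(2R^2)$. Call the
remaining chain $\cK'$, and assume it is not empty.

One of the translates $v$ of $w^*$ has its phase at $x$ within $1/(8JR)$ of that of $w$,
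modulo $1$. Then $d_{\cK^-}(v,w)\le1$, and in particular $v\in\cW$. So \eqref{small} and
Lemma~\ref{jn} give $|\Delta_{\cK'}(uv)(x)|\le Cs\log R$.

Change the parameter $\theta$ of $w$ by at most $1/(8JR)$ to obtain a comb $\tilde w$ whose
phase at $x$ agrees with that of $v$. As a function of $\theta$, the sum
$\Delta_{\cK'}(uw)(x)$ is a trigonometric polynomial of degree at most $J$, bounded by
$Tu(x)$. By Bernstein's inequality, replacing $w$ by $\tilde w$ changes it by at most
$Tu(x)/R$.

Up to unimodular constants, $\tilde w$ and $v$ both have the form
$e(\mu(y-x))\psi(\lambda(y-x)+\theta_0)$, with the same $\theta_0$. Differentiate along the
segment joining their parameters $(\lambda,\mu)$, and use the $L^1$ bounds for $\psi$ and
$\psi'$. For a unimodular $\zeta$ independent of $I$, this gives
\[
\av{|\tilde w-\zeta v|}_{\hat I}\le CR\,|I|/|\cK^+|\qquad(I\in\cK').
\]
So replacing $\tilde w$ by $\zeta v$ costs at most $C/R\le Cs$. For exponentials take
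$v=w^*$ and $\tilde w=w$.
\end{proof}

\begin{proposition}\label{dyadic}
For $0<\rho\le\frac12$ and $\rho\le\gamma\le1$,
\[
\big|\{x:\ Tu(x)>C\gamma\log(1/\rho),\ \min(1,J\cM u(x))\le\gamma\}\big|
\le C\rho J\|u\|_2^2 .
\]
\end{proposition}

\begin{proof}
Write $\Lambda=\log(1/\rho)$. We consider only points with $\min(1,J\cM u(x))\le\gamma$. At
such points
\begin{equation}\label{triv}
|\av{uv}_I|\le4\gamma\qquad(x\in I\in\cD;\ v\in\cW\text{ or }v=e_\xi).
\end{equation}

\emph{Step 1: exponentials.} This step is a dyadic form of the Carleson--Hunt argument. For
$k\ge1$ let $\cE_k$ be the list of exponentials given by Lemma~\ref{greedy} with
$\sigma=\rho^k$, and put $r_k=\rho^{-3k}$. Apply Lemma~\ref{level} to $\cE_k$ with $R=2r_k$
and $s=s_k$, where
\[
s_1=4\gamma,\qquad s_k=2\rho^{k-1}\quad(k\ge2).
\]
Remove the exceptional sets of both lemmas for all $k$. Their total measure is at most
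$C\rho\|u\|_2^2$. Since $|\av{e_\xi\overline{e_{\xi^*}}}_I|\le1/d_I(e_\xi,e_{\xi^*})$, every
exponential $v$ satisfies
\begin{equation}\label{eff}
v\text{ not $r_k$-captured by $\cE_k$ at $I$}\quad\Longrightarrow\quad
|\av{uv}_I|\le2\rho^k .
\end{equation}

Given $\xi$ and a chain $\cK$, let $k(I)$ be the least $k$ such that $e_\xi$ is
$2r_k$-captured by $\cE_k$ at $I$. It is finite and does not increase as $I$ shrinks. So the
sets $\cK_k=\{I\in\cK:k(I)=k\}$ are chains. We claim that \eqref{small} holds for $\cK_k$
with $s=s_k$. For $k=1$ this is \eqref{triv}. For $k\ge2$, an exponential within distance
$1$ of $e_\xi$ at $\cK_k^-$ is not $r_{k-1}$-captured by $\cE_{k-1}$ there, by the triangle
inequality. It is then not captured at any larger interval, and \eqref{eff} proves the
claim. Summing the bounds $Cs_kk\Lambda$ of Lemma~\ref{level}, we get
\begin{equation}\label{ea}
|\Delta_\cK(ue_\xi)(x)|\le C\gamma\Lambda .
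\end{equation}
If $e_\xi$ is not $2r_k$-captured by $\cE_k$ at $\cK^-$, the same argument can be run using
only the levels greater than $k$. It then gives
\begin{equation}\label{eb}
|\Delta_\cK(ue_\xi)(x)|\le Ck\rho^k\Lambda .
\end{equation}

\emph{Step 2: lists of combs.} Let $k_0\ge0$ be the largest integer with
$\rho^{-3C_1k_0}\le J$. For $1\le k\le k_0$, apply Lemma~\ref{greedy} to $\cW$ with
$\sigma=\rho^k$, and remove its exceptional set. Replace the comb in each entry by all its
relatives for $\delta=\rho^{3k}$, and call the resulting list $\cL_k$.

We define one more list. Put $k_1=(3C_1+2)(k_0+1)$. Take any two entries $(I',e_{\xi'})$ and
$(I'',e_{\xi''})$ of $\cE_{k_1}$, possibly equal, such that $I''\subseteq I'$ and at most
$r_{k_1}$ entries have an interval containing $I''$. For any distinct integers
$m',m''\in[-J,J]$, solve
\[
\mu^*+m'\lambda^*=\xi',\qquad\mu^*+m''\lambda^*=\xi'' ,
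\]
and put $(I'',(\lambda^*,\mu^*,0))$ into $\cL_{k_0+1}$. Then
$\|\cL_{k_0+1}\|\le(2J+1)^2r_{k_1}\|\cE_{k_1}\|$.

The \emph{harmonics} of a comb are the exponentials $e_{\mu+m\lambda}$ with $|m|\le J$.
Suppose two of them are $2r_{k_1}$-captured by $\cE_{k_1}$ at $I$. Then either
$|I|\le2r_{k_1}$ or, by Lemma~\ref{greedy}(i), an entry of $\cL_{k_0+1}$ with
$I''\supseteq I$ satisfies
\[
|I||\lambda-\lambda^*|\le4r_{k_1},\qquad|I||\mu-\mu^*|\le6Jr_{k_1}.
\]
The phase term of $d_I$ never exceeds $J/2$. So in both cases the comb is
$12Jr_{k_1}$-captured by $\cL_{k_0+1}$ at $I$.

Since $J<\rho^{-3C_1(k_0+1)}$, we can fix an absolute constant $C_0\ge1$ such that the radii
$R_k=\rho^{-C_0k}$ have the following properties.
\begin{itemize}
\item[(a)] $\|\cL_k\|\le\rho^kR_kJ\|u\|_2^2$ for $1\le k\le k_0+1$.
\item[(b)] If $1\le k\le k_0$ and $v\in\cW$ is not $R_k$-captured by $\cL_k$ at $I$, then
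$|\av{uv}_I|\le2\rho^k$. This follows from Lemmas~\ref{corr} and~\ref{greedy}.
\item[(c)] If $w$ is not $R_{k_0+1}$-captured by $\cL_{k_0+1}$ at $I$, then at most one of
its harmonics is $2r_{k_1}$-captured by $\cE_{k_1}$ at $I$.
\end{itemize}
For $k\le k_0+1$, remove the sets given by Lemma~\ref{level} for $\cL_k$, $R=2R_k$ and
$s=s_k$. By (a), all the sets removed so far have total measure at most $C\rho J\|u\|_2^2$.

\emph{Step 3: conclusion.} Let $w\in\cW_0$ and let $\cK$ be a chain at $x$. Split $\cK$
according to the least $k\le k_0+1$ for which $w$ is $2R_k$-captured by $\cL_k$. As in
Step~1, condition \eqref{small} holds on the $k$-th piece, by \eqref{triv} and (b). These
pieces together contribute at most
\[
\sum_{k\ge1}\Big(Cs_kk\Lambda+\frac{Tu(x)}{2R_k}\Big)\le C\gamma\Lambda+\tfrac12Tu(x).
\]
The intervals at which no capture occurs form one more chain. On it we expand $w$ into
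harmonics, whose coefficients have modulus at most $2$. By (c), applied at the smallest
member, \eqref{eb} with $k=k_1$ holds for all harmonics but at most one. For that one we use
\eqref{ea}. The choice of $k_1$ gives $Jk_1\rho^{k_1}\le C\rho\le C\gamma$, so this chain
contributes at most $C\gamma\Lambda$. Taking the supremum over $w$ and $\cK$, we find
$Tu(x)\le C\gamma\Lambda+\frac12Tu(x)$, and the last term can be absorbed.
\end{proof}

\subsection{Partial sums}

For a sequence $\bu=(u_r)_{r\ge0}$ of antiperiodic functions, put
$|\bu|=(\sum_r|u_r|^2)^{1/2}$ and
\[
U_\psi\bu(t)\doteq\sup_{r\ge0}\ \max_{2^r\le M<2^{r+1}}\ \max_{N\le M}
\big|S_N[\psi(M\cdot/\pi)\,u_r](t)\big| .
\]

\begin{proposition}\label{lp}
Let $\psi$ satisfy \eqref{psi} and let $1<p<\infty$. The inequality
\begin{equation}\label{U}
\int_\Omega(U_\psi\bu)^p\,|\sin t|^a\,\rmd t\le CJ\int_\Omega|\bu|^p\,|\sin t|^a\,\rmd t
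\end{equation}
holds for $a=0$. It holds for $-1<a<p-1$ if each $u_r$ vanishes where $|\sin y|<2^{-r-1}$.
\end{proposition}

\begin{proof}
Suppose first that $|\bu|\le1_F$, where $F$ is $2\pi$-periodic, and write $|F|$ for its
measure in $\Omega$. For $t\in\Omega$ we may cut off all the $u_r$ outside $[-9\pi,9\pi]$.

Take a dyadic grid whose top intervals have length $4\pi\beta$, $1\le\beta<2$, and which is
translated by $z\in[0,4\pi\beta)$. For each $r$, keep the generations down to the length
$2\pi\beta2^{-r}$, and let $\cK_r(t)$ be the longest chain at $t$. Put
\[
V(t)=\sup\big|\Delta_{\cK_r(t)}\big(e^{\pm\rmi N\cdot}\psi(M\cdot/\pi)u_r\big)(t)\big|,
\]
the supremum being over the sign and over $r,M,N$ as above. In the variable $2^ry/\pi$ the
factor multiplying $u_r$ belongs to $\cW_0$, and all intervals have length at least $2$. We
can therefore apply Proposition~\ref{dyadic} to each $u_r$, and sum over $r$ using
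$\sum_r\|u_r\|_2^2\le9|F|$. We do so with $\gamma=1$, and again with $\gamma=\rho$ after
removing the set $\{J\cM1_F>\rho\}$. For $0<\rho\le\frac12$ this gives, in $\Omega$,
\[
|\{V>C\log(1/\rho)\}|\le C\rho J|F|,\qquad|\{V>C\rho\log(1/\rho)\}|\le CJ|F|/\rho .
\]
Hence $\|V\|_{p,\infty}\le C(J|F|)^{1/p}$ for every $1<p<\infty$, uniformly in $\beta$ and
$z$.

Next we average over the grids. Let $k_P$ take the values $-1,1,1,-1$ on the four quarters
of an interval $P$. The sum of $\Delta_Iv$ over the two halves of $P$ is
$-\av{vh_P}_Pk_P$. The function
$\kappa(y)=\int k_{[0,1]}(s+y)h_{[0,1]}(s)\,\rmd s$ is odd, bounded and supported in
$[-1,1]$, and $\int_0^1\kappa=\frac18$. Average $-\Delta_{\cK_r(t)}v(t)$ over $z$, and
integrate against $\rmd\beta/\beta$. The result is the convolution of $v$ with
\[
K_r(y)=\int_{4\pi2^{-r}}^{8\pi}\kappa\Big(\frac y\ell\Big)\frac{\rmd\ell}{\ell^2}
=\frac1y\int_{|y|/(8\pi)}^{2^r|y|/(4\pi)}\kappa(s)\,\rmd s .
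\]
This kernel is $O(2^r)$ for $|y|\le4\pi2^{-r}$. For larger $|y|$ it is $1/(8y)+O(1)$, and it
vanishes for $|y|\ge8\pi$. Comparing $\frac8\pi K_r(y)\sin Ny$ with the kernel in
\eqref{dir}, we obtain
\[
U_\psi\bu(t)\le C\,\mathbb E_{\beta,z}V(t)+C\min(1,J\cM1_F(t)).
\]
Here $\mathbb E_{\beta,z}$ is the average over the grids, and the last term bounds the means
of $|\psi(M\cdot/\pi)u_r|$ over $|y-t|\le4\pi2^{-r}$ and over $|y-t|\le8\pi$. Minkowski's
inequality in $L^{p,\infty}$ gives $\|U_\psi\bu\|_{p,\infty}\le C(J|F|)^{1/p}$. For general
$\bu$, interpolate these restricted weak type bounds for the sublinear map
$\phi\mapsto U_\psi(\phi\,\bu/|\bu|)$, with the measure $J\,\rmd y$ on its domain. This
proves \eqref{U} for $a=0$.

For the weights, let $\Omega_k=\{y\in\Omega:2^{-k-1}<|\sin y|\le2^{-k}\}$, $k\ge0$, and let
$\bu_k$ be the part of $\bu$ carried by $\Omega_k$ and its periodic translates. On
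$\Omega_k$, the parts $\bu_{k'}$ with $|k-k'|\le1$ are handled by the case $a=0$. Let
$|k-k'|\ge2$, $t\in\Omega_k$ and $y\in\Omega_{k'}$. Then
\[
|\sin\tfrac{t-y}2|\ge\tfrac12|\sin t-\sin y|\ge c\,2^{-\min(k,k')}.
\]
If $u_r$ does not vanish on $\Omega_{k'}$, then $2^{-k'}\ge1/(2M)$, and so
$\int_{\Omega_{k'}}|\psi(My/\pi)|^{p'}\rmd y\le C2^{-k'}J^{p'-1}$. H\"older's inequality
gives
\[
U_\psi\bu_{k'}(t)\le CJ^{1/p}\,2^{\min(k,k')-k'/p'}\,\|\bu_{k'}\|_{L^p(\Omega)} .
\]
The weighted norm from $\Omega_{k'}$ to $\Omega_k$ is thus at most
\[
CJ^{1/p}\,2^{\min(k,k')-k'+(k'-k)(1+a)/p}\le CJ^{1/p}\,2^{-c|k-k'|},
\]
because $0<(1+a)/p<1$. Young's inequality for sequences completes the proof.
\end{proof}

\section{Stability estimates and almost everywhere convergence}\label{s4}

Let $f^{(\varepsilon)}_{N,M}$ be the reconstruction computed from samples that differ from
$g(x_1),\dots,g(x_M)$ by at most $\varepsilon\ge0$. Its error has three parts:
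\begin{equation}\label{split}
f^{(\varepsilon)}_{N,M}-f=(f_N-f)+(f_{N,M}-f_N)+(f^{(\varepsilon)}_{N,M}-f_{N,M}).
\end{equation}
The first is the approximation error. By theorems of Pollard, it tends to zero almost
everywhere if $f\in L^2$ \cite{P2}, and in $L^p$ if $f\in L^p$ with $4/3<p<4$ \cite{P1}. The
third is the propagated noise, which is easy to bound.

\begin{proposition}\label{noise}
For $N\le M$ and $0<t<\pi$,
\[
|f^{(\varepsilon)}_{N,M}-f_{N,M}|\le C\varepsilon\,(N/\sin t)^{1/2}\log(N+1).
\]
\end{proposition}

\begin{proof}
By \eqref{coll}, the Abel transform of the difference is bounded at every $y$ by
\[
\frac\varepsilon{2M}\sum_{j=1}^{2M}\min\big(2N,|\sin\tfrac{y-t_j}2|^{-1}\big)
\le C\varepsilon\log(N+1).
\]
Now apply Lemma~\ref{bern}.
\end{proof}

The middle term of \eqref{split} is the \emph{sampling error}. We measure it for all grids
and all truncations at once, by
\[
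\cR f(x)\doteq\sup_{1\le N\le M}(M/N)^{1/2}\,|f_{N,M}(x)-f_N(x)| .
\]
For this we need Askey's transplantation theorem \cite{As} (see also \cite{Mu}), for the
Jacobi parameters $(0,0)$ and $(\frac12,-\frac12)$. It states that the map
\[
\sum_nb_n(\nu\sin t)^{1/2}P_n(\cos t)\longmapsto\sum_nb_n\sin\nu t
\]
is bounded on $L^p((0,\pi),(\sin t)^a\rmd t)$ for $1<p<\infty$ and $-1<a<p-1$. For such $a$
the weight $|\sin t|^a$ is in the Muckenhoupt class $A_p$. So $\cM$ and smooth
Littlewood--Paley square functions are also bounded on the corresponding periodic
spaces~\cite{GR}.

\begin{theorem}\label{main}
For $f\in L^{2,1}(E)$ we have $\|\cR f\|_{L^{2,\infty}(E)}\le C\|f\|_{2,1}$. For $2<p<4$ and
$f\in L^p(E)$ we have $\|\cR f\|_{L^p(E)}\le C\|f\|_{L^p(E)}$.
\end{theorem}

\begin{proof}
It suffices to prove that
\begin{equation}\label{rwt}
\|\cR f\|_{p,\infty}\le C|F|^{1/p}\qquad(2\le p<4,\ F\subseteq E,\ |f|\le1_F).
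\end{equation}
The second assertion then follows by interpolation. The first follows by splitting $f$ over
the sets $\{2^k<|f|\le2^{k+1}\}$, since $L^{2,\infty}$ is normable.

By \eqref{coll} and Lemma~\ref{bern},
\begin{equation}\label{RD}
\cR f\le C(\sin t)^{-1/2}\cM D(t),\qquad
D\doteq\sup_{N\le M}M^{1/2}|S_N(I_MG-G)| .
\end{equation}
Write $\|\cdot\|_{(p)}$ for the norm of $L^p(\Omega,|\sin t|^{1-p/2}\rmd t)$. The exponent
$1-p/2$ lies in $(-1,p-1)$ exactly when $4/3<p<4$. On $(0,\pi)$, the weighted norm of
$(\sin t)^{1/2}h$ equals $2^{1/p}\|h\|_{L^p(E)}$.

\emph{Step 1: frequency decomposition.} Let $\chi$ be smooth, even and supported in
$\frac12<|\xi|<2$, with $\sum_{l\in\Z}\chi(2^{-l}\xi)=1$ for $\xi\ne0$. Define $G_l$ by
$\hat G_l(\nu)=\chi(2^{-l}\nu)\hat G(\nu)$, and put $\Phi_l=2^{l/2}G_l$. Since $G$ is
continuous, $G=\sum_lG_l$ uniformly. By \eqref{dm}, $\Phi_l$ is obtained from
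$\sum_na_n\nu^{-1/2}\sin\nu t$ by the multiplier $|2^{-l}\nu|^{-1/2}\chi(2^{-l}\nu)$. That
series is the transplant of $(\sin t)^{1/2}f$. Therefore
\begin{equation}\label{sq}
\Big\|\Big(\sum_l|\Phi_l|^2\Big)^{1/2}\Big\|_{(p)}\le C|F|^{1/p}\qquad(4/3<p<4).
\end{equation}

Let $2^r\le M<2^{r+1}$. If $l<r$, then $I_MG_l=G_l$. If $l=r+j$ with $j\ge0$, then for
$|\nu|<M$ the $\nu$-th coefficient of $I_MG_l-G_l$ is
\[
\sum_{0<|m|\le2^j}\hat G_l(\nu-2mM).
\]
For $j\ge2$ the term $m=0$ vanishes and may be included. Let $\psi_j$ be the
de la Vall\'ee-Poussin kernel of degree less than $2^{j+1}$ whose coefficients equal $1$ for
$|m|\le2^j$, with its constant term removed when $j=0,1$. Up to an absolute factor, $\psi_j$
satisfies \eqref{psi} with $J=2^{j+1}$. We have shown that
\begin{equation}\label{alias}
M^{1/2}|S_N(I_MG-G)|\le\sqrt2\sum_{j\ge0}2^{-j/2}
\big|S_N[\psi_j(M\cdot/\pi)\Phi_{r+j}]\big| .
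\end{equation}
Split $\Phi_{r+j}=u^j_r+v^j_r$, where $v^j_r$ is the part carried by
$\{|\sin y|<2^{-r-1}\}$. This gives $D\le D'+D''$, where $D'$ collects the terms $u^j_r$ and
$D''$ the terms $v_r^j$.

\emph{Step 2: the two endpoints.} Let $l=r+j$ and $|\sin y|<2^{-r-1}$. The distance from $y$
to $\pi\Z$ is at most $\pi/(2M)$, and so $|\psi_j(My/\pi)|\le C2^j(1+2^l|\sin y|)^{-2}$. The
kernel in \eqref{dir} is at most $C\min(2^r,|\sin t|^{-1})$. Hence
\[
D''(t)\le C\sup_r2^{-r/2}\min(2^r,|\sin t|^{-1})\sum_{l\ge r}b_l,\qquad
b_l\doteq2^{l/2}\int_\Omega\frac{|\Phi_l(y)|\,\rmd y}{(1+2^l|\sin y|)^2}.
\]
By H\"older's inequality and \eqref{sq}, $b_l\le C2^{l(2/p-1)}|F|^{1/p}$ for $4/3<p<4$.
It follows that
\[
\sum_{l\ge r}b_l\le C2^{r(2/p-1)}|F|^{1/p}\qquad(2\le p<4).
\]
For $p>2$ this is a geometric sum. For $p=2$, use the exponent $3/2$ when $4^l|F|\le1$ and
the exponent $3$ otherwise. Since $0<2/p-1/2\le1/2$, we conclude that
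$D''\le C|F|^{1/p}|\sin t|^{1/2-2/p}$, and that $\cM D''$ obeys the same bound. Its
contribution to \eqref{RD} is at most $C|F|^{1/p}(x(1-x))^{-1/p}$, which satisfies
\eqref{rwt}.

\emph{Step 3: the interior.} Put $\bu^j=(u_r^j)_{r\ge0}$ and
$H_j=(\sin t)^{-1/2}\cM(U_{\psi_j}\bu^j)$. By \eqref{alias}, the contribution of $D'$ to
\eqref{RD} is at most $CH$, where $H=\sum_{j\ge0}2^{-j/2}H_j$. Proposition~\ref{lp} and
\eqref{sq} give
\[
\|H_j\|_{L^p(E)}\le C2^{j/p}|F|^{1/p}\qquad(4/3<p<4).
\]
If $2<p<4$, the series for $H$ converges in $L^p$, and \eqref{rwt} follows. For $p=2$, fix
$s>0$. The sum of the terms with $2^j\le s^{-2}$ has $L^{3/2}$-norm at most
$Cs^{-1/3}|F|^{2/3}$. The sum of the other terms has $L^3$-norm at most
$Cs^{1/3}|F|^{1/3}$. Chebyshev's inequality, applied to each sum, gives
$|\{H>2s\}|\le Cs^{-2}|F|$.
\end{proof}

We can now answer the question raised in the Introduction.

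\begin{theorem}\label{conv}
Let $f\in L^{2,1}(E)$. There is a set of full measure in $E$, depending only on $f$, on
which
\begin{equation}\label{littleo}
\lim_{M\to\infty}\ \max_{N\le M}\,(M/N)^{1/2}\,|f_{N,M}(x)-f_N(x)|=0,
\end{equation}
and on which $f^{(\varepsilon)}_{N,M}(x)\to f(x)$ whenever $N\to\infty$, $M\ge N$ and
$\varepsilon\sqrt N\log N\to0$. In particular, the collocation solutions $f_{M,M}$ converge
to $f$ almost everywhere. If $f\in L^p(E)$ with $2<p<4$, then $f_{N,M}\to f$ also in
$L^p(E)$ as $N\to\infty$ with $M\ge N$.
\end{theorem}

\begin{proof}
A polynomial $q$ satisfies $q_{N,M}=q_N$ as soon as $M>\deg q$. For such $M$, the maximum in
\eqref{littleo} is at most $\cR(f-q)$. Theorem~\ref{main} and the density of polynomials
give \eqref{littleo} almost everywhere, and in $L^p$ when $f\in L^p$ with $2<p<4$. The rest
follows from \eqref{split}, Pollard's theorems and Proposition~\ref{noise}.
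\end{proof}

\section{Optimality: An example of everywhere divergence}\label{s5}

Let $X$ be a rearrangement-invariant Banach function space on $E$, in the sense of
\cite{BS}, which is not contained in $L^{2,1}$. Examples are $L^2$ and the Lorentz spaces
$L^{2,s}$ with $s>1$. Recall that $L^\infty\subseteq X\subseteq L^1$, with continuous
inclusions. In such a space the samples can be prescribed almost freely.

\begin{lemma}\label{free}
Let $z_1,\dots,z_m\in(0,1]$ be distinct, let $|v_i|\le1$, and let $\delta>0$. There is a
polynomial $q$ with $\|q\|_X\le1$, $\|A|q|\|_\infty\le2$ and $|Aq(z_i)-v_i|\le\delta$ for
all $i$.
\end{lemma}

\begin{proof}
There is a nonincreasing $\phi\ge0$ in $X$ with $\int_0^1\phi(s)s^{-1/2}\rmd s=\infty$. Let
$3b$ be the least distance between the points $0,z_1,\dots,z_m$. Let $h$ be the multiple of
$\min(\phi,L)1_{(0,b)}$ for which $\int h(s)s^{-1/2}\rmd s=1$. As $L\to\infty$, both
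$\|h\|_X$ and $\|h\|_1$ tend to zero.

The Abel transform of $h(z_i-\cdot)$ equals $1$ at $z_i$. It is at most $1$ everywhere,
because $h$ is nonincreasing on $(0,\infty)$. At distance at least $b$ from $[z_i-b,z_i]$ it
is at most $b^{-1/2}\|h\|_1$. So for large $L$ the bounded function
$\sum_iv_ih(z_i-\cdot)$ satisfies the three inequalities strictly. Mollification does not
increase its norm in $X$ and changes it little in $L^3$, and $A$ maps $L^3$ boundedly into
$C[0,1]$. Uniform approximation of the mollified function by a polynomial finishes the
proof.
\end{proof}

\begin{theorem}\label{div}
Let $X$ be a rearrangement-invariant Banach function space on $E$ which is not contained in
$L^{2,1}$. There is an $f\in X$ such that the integral \eqref{abel} converges absolutely at
every point, $g=Af$ is continuous on $[0,1]$, and
\[
\limsup_{M\to\infty}|f_{M,M}(x)|=\infty\qquad\text{for every }x\in[0,1].
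\]
\end{theorem}

\begin{proof}
Write $Q_Mf=f_{M,M}$. The grids of orders $M$ and $M+1$ have only the point $t=\pi$ in
common in $(0,\pi]$. There the functions $\sin(M-\frac12)t$ and $-\sin(M+\frac12)t$ agree.
Prescribe the first on one grid and the second on the other. By Lemma~\ref{free} and
\eqref{coll}, there is a polynomial $q^{[M]}$ with $\|q^{[M]}\|_X\le1$ and
$\|A|q^{[M]}|\|_\infty\le2$ such that
\begin{equation}\label{big}
|Q_Mq^{[M]}|+|Q_{M+1}q^{[M]}|\ge(M-\tfrac12)\big(|P_{M-1}(\cos t)|+|P_M(\cos t)|\big)-1
\end{equation}
on $[0,1]$. Laplace's formula \cite{Sz} reads
\[
P_n(\cos t)=\Big(\frac2{\pi n\sin t}\Big)^{1/2}\cos(\nu t-\tfrac\pi4)+O(n^{-3/2}),
\]
uniformly on compact subsets of $(0,\pi)$. Since $|\cos\theta|+|\cos(\theta+t)|\ge\sin t$
and $|P_n(\pm1)|=1$, the right side of \eqref{big} tends to infinity uniformly on each set
$E_k=[2^{-k},1-2^{-k}]\cup\{0,1\}$.

We choose $\epsilon_k$ and $M_k$ inductively, and put $q_k=\epsilon_kq^{[M_k]}$. First take
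$0<\epsilon_k\le2^{-k}$ so small that samples bounded by $2\epsilon_k$ have reconstructions
bounded by $2^{-k}$ at the orders $M_i$ and $M_i+1$, for all $i<k$. Then take $M_k$ larger
than $M_{k-1}$ and than the degrees of $q_1,\dots,q_{k-1}$, and so large that
\[
|Q_{M_k}q_k|+|Q_{M_k+1}q_k|\ge k+2\Big\|\sum_{i<k}q_i\Big\|_\infty\quad\text{on }E_k .
\]
The series $f=\sum_kq_k$ converges in $X$, and $\sum_k\|A|q_k|\|_\infty\le2$. So
\eqref{abel} converges absolutely, and $Af=\sum_kAq_k$ is continuous. At the orders $M_k$
and $M_k+1$, the terms $i<k$ are reproduced exactly, and the terms $i>k$ contribute at most
$2^{-k}$ to each reconstruction. Hence $|Q_{M_k}f|+|Q_{M_k+1}f|\ge k-1$ on $E_k$. Every
$x\in[0,1]$ lies in $E_k$ for all large $k$.
\end{proof}

\section{Conclusions}

We have determined the largest rearrangement-invariant Banach function space on which the
Legendre--Fourier inversion of Abel's transform, computed from exact samples at the nodes
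$\sin^2(j\pi/(2M))$, converges almost everywhere. It is $L^{2,1}$. On this space the
sampling error is $o(\sqrt{N/M})$ at almost every point as $M\to\infty$, uniformly in
$N\le M$. The exceptional set does not depend on $N$ or $M$. So the truncation index may be
chosen from the data, and bounded noise is allowed, provided that $N\to\infty$ and
$\varepsilon\sqrt N\log N\to0$. In $L^2$ the method can diverge at every point for a
solution with continuous data, although the Legendre series of that solution converges
almost everywhere. The proofs use the periodic structure of the grid in the variable $t$,
and they do not cover the nonuniform grids also considered in \cite{DM}.

\begin{thebibliography}{99}

\bibitem{AK} A. Ammari and A. Karoui, Stable inversion of the Abel integral equation of the
first kind by means of orthogonal polynomials, \emph{Inverse Problems} 26 (2010), 105005.

\bibitem{As} R. Askey, A transplantation theorem for Jacobi series,
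\emph{Illinois J. Math.} 13 (1969), 583--590.

\bibitem{BS} C. Bennett and R. Sharpley, \emph{Interpolation of Operators}, Academic Press,
1988.

\bibitem{Bo} J. Bourgain, Estimations de certaines fonctions maximales,
\emph{C. R. Acad. Sci. Paris} 301 (1985), 499--502.

\bibitem{Ca} L. Carleson, On convergence and growth of partial sums of Fourier series,
\emph{Acta Math.} 116 (1966), 135--157.

\bibitem{DM} E. De Micheli, A fast algorithm for the inversion of Abel's transform,
arXiv:2206.00448.

\bibitem{EV} P. Erd\H{o}s and P. V\'ertesi, On the almost everywhere divergence of Lagrange
interpolatory polynomials for arbitrary system of nodes,
\emph{Acta Math. Acad. Sci. Hungar.} 36 (1980), 71--89.

\bibitem{FF} L. Fatone and D. Funaro, Optimal collocation nodes for fractional derivative
operators, arXiv:1407.0552.

\bibitem{FK1} A. Fragkos and B. Krause, A real-variable proof of the weak-type Carleson
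theorem, arXiv:2612.43917.

\bibitem{FK2} A. Fragkos and B. Krause, A Calder\'on--Zygmund approach to the discrete
polynomial Carleson and Wiener--Wintner theorems, arXiv:2612.43915.

\bibitem{GR} J. Garc\'{\i}a-Cuerva and J. L. Rubio de Francia, \emph{Weighted Norm
Inequalities and Related Topics}, North-Holland, 1985.

\bibitem{GV} R. Gorenflo and S. Vessella, \emph{Abel Integral Equations}, Lecture Notes in
Math. 1461, Springer, 1991.

\bibitem{GT} B. Green and T. Tao, The quantitative behaviour of polynomial orbits on
nilmanifolds, \emph{Ann. of Math.} 175 (2012), 465--540.

\bibitem{Gr} G. Gr\"unwald, \"Uber Divergenzerscheinungen der Lagrangeschen
Interpolationspolynome stetiger Funktionen, \emph{Ann. of Math.} 37 (1936), 908--918.

\bibitem{Hu} R. A. Hunt, On the convergence of Fourier series, in \emph{Orthogonal
Expansions and their Continuous Analogues}, Southern Illinois Univ. Press, 1968, 235--255.

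\bibitem{Ma} J. Marcinkiewicz, Sur la divergence des polyn\^omes d'interpolation,
\emph{Acta Sci. Math. (Szeged)} 8 (1937), 131--135.

\bibitem{ML} G. N. Minerbo and M. E. Levy, Inversion of Abel's integral equation by means of
orthogonal polynomials, \emph{SIAM J. Numer. Anal.} 6 (1969), 598--616.

\bibitem{Mu} B. Muckenhoupt, Transplantation theorems and multiplier theorems for Jacobi
series, \emph{Mem. Amer. Math. Soc.} 64 (1986), no.~356.

\bibitem{OSTTW} R. Oberlin, A. Seeger, T. Tao, C. Thiele and J. Wright, A variation norm
Carleson theorem, \emph{J. Eur. Math. Soc.} 14 (2012), 421--464.

\bibitem{Pe} S. Petermichl, Dyadic shifts and a logarithmic estimate for Hankel operators
with matrix symbol, \emph{C. R. Acad. Sci. Paris} 330 (2000), 455--460.

\bibitem{P1} H. Pollard, The mean convergence of orthogonal series. I,
\emph{Trans. Amer. Math. Soc.} 62 (1947), 387--403.

\bibitem{P2} H. Pollard, The convergence almost everywhere of Legendre series,
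\emph{Proc. Amer. Math. Soc.} 35 (1972), 442--444.

\bibitem{St} E. M. Stein, Note on singular integrals, \emph{Proc. Amer. Math. Soc.} 8
(1957), 250--254.

\bibitem{SH} H. Sugiura and T. Hasegawa, Quadrature rule for Abel's equations: uniformly
approximating fractional derivatives, \emph{J. Comput. Appl. Math.} 223 (2009), 459--468.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\end{thebibliography}

\end{document}
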